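\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true, linkcolor=red, citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[A short proof of stabilization for 4NLS]{A short proof of stabilization and control for the biharmonic Schr\"odinger equation on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Capistrano-Filho and Cavalcante proved that solutions of the damped cubic fourth order Schr\"odinger equation on the circle decay exponentially in $L^2$, uniformly on bounded sets of data, when the damping is bounded, nonnegative, and bounded away from zero on some nonempty open set. We give a short, self-contained proof of this theorem. We cut the circle inside the damping region and evaluate the Fourier transform of the solution at a well chosen sequence of complex frequencies. Observability then follows from a scalar differential equation and Parseval's identity. The proof needs no Bourgain spaces, propagation theorems, compactness argument or external unique continuation theorem. We also recover local null controllability and global exact controllability in large time.
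\end{abstract}
\maketitle

\section{Introduction}

\subsection{Presentation of the model}
The cubic fourth order, or biharmonic, Schr\"odinger equation (4NLS)
\[
i\partial_tu+\partial_x^2u-\partial_x^4u=\lambda|u|^2u
\]
goes back to the work of Karpman \cite{Karpman} and of Karpman and Shagalov \cite{KarSha} on higher order dispersion in nonlinear media. We consider it on $\T=\R/2\pi\Z$, with data in $L^2(\T)$. The number $\lambda\in\R$ is fixed throughout and may have either sign.

\subsection{Setting of the problem}
Let $\omega\subset\T$ be open and nonempty. One can act on the equation through a source $g$ supported in $\omega$,
\begin{equation}\label{control}
i\partial_tu+\partial_x^2u-\partial_x^4u=\lambda|u|^2u+g,\qquad u(0)=u_0,
\end{equation}
or through a damping coefficient $a(x)^2$ which is effective on $\omega$,
\begin{equation}\label{damped}
i\partial_tu+\partial_x^2u-\partial_x^4u+ia^2u=\lambda|u|^2u,\qquad u(0)=u_0.
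\end{equation}
This leads to two questions.

\medskip
\noindent\textbf{Exact control problem:} Can any two states be joined by a solution of \eqref{control}?

\medskip
\noindent\textbf{Stabilization problem:} Do all solutions of \eqref{damped}, however large, decay exponentially?

\subsection{Previous results}
Capistrano-Filho and Cavalcante \cite{CC} answered both questions positively, the first in large time. Their main result is the stabilization theorem. Its proof follows the scheme developed for the second order equation by Dehman, G\'erard and Lebeau \cite{DGL} and by Laurent \cite{Laurent}. One assumes that observability fails along a sequence of solutions. Propagation of compactness in Bourgain spaces gives strong convergence, and propagation of regularity shows that the limit is smooth. A unique continuation theorem, based on the Carleman estimate of Zheng \cite{Zheng}, then shows that the limit is zero. We know of no other proof for 4NLS.

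For the second order equation, Le Balc'h and Martin \cite{LM} replaced this scheme by a nonlinear Carleman estimate and multiplier identities. Their constants are independent of the data, but they need the defocusing sign and data in $H^1$. Also for the second order equation, Niu and Xiang \cite{NX} recently proved global controllability in small time, a question which we do not address.

Our argument has its roots in work on unique continuation in Euclidean space. Linear exponential weights were used by Kenig and Sogge \cite{KS}, and by Kenig, Ponce and Vega \cite{KPV}, who integrate forward or backward in time according to the sign of the frequency. Bourgain \cite{Bourgain97} used the Fourier transform of a solution at complex frequencies. The closest estimate we know for higher order equations is that of Huang, Huang and Zheng \cite[Lemma 1.7]{HHZ}, an $L^p$ Carleman inequality with linear weights on the line, proved by oscillatory integrals and Littlewood--Paley theory. We avoid those tools by expanding on a half-integer lattice, a device introduced by H\"ahner \cite{Hahner} for the Laplacian. We borrow these ideas, but none of these results is used below.

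\subsection{Notations and main results}
We write $\|\cdot\|$ for the norm of $L^2(\T)$, and set
\[
Q_T=\T\times(0,T),\quad \omega_T=\omega\times(0,T),\quad P=\partial_x^4-\partial_x^2,\quad p(z)=z^4+z^2,\quad W(t)=e^{-itP}.
\]
Solutions of \eqref{control} and \eqref{damped} are distributional solutions in the Banach space
\[
Y_T=C([0,T];L^2(\T))\cap L^4(Q_T).
\]
They exist and are unique for all $T>0$ (Theorem \ref{wp}), and they are the same as the solutions considered in \cite{CC} (Remark \ref{same}). The three theorems below are due to \cite{CC} and are numbered as there. The first is local.

\begin{theorem}\label{local}
Let $\omega\subset\T$ be open and nonempty, and let $T>0$. There are $\varepsilon_0,C>0$ with the following property. If $\|u_0\|<\varepsilon_0$, there is $g\in C([0,T];L^2(\T))$, compactly supported in $\omega_T$ and with $\sup_t\|g(t)\|\le C\|u_0\|$, for which the solution of \eqref{control} satisfies $u(T)=0$. If also $u_0\in H^s(\T)$ for some $s\geq0$, then $g\in C([0,T];H^s(\T))$.
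\end{theorem}

The second is the main theorem, whose proof it is our purpose to simplify.

\begin{theorem}\label{main}
Let $a\in L^\infty(\T)$ be real valued, with $a^2\geq\eta>0$ almost everywhere on a nonempty open set $\omega$. There is $\gamma>0$, and for each $R_0>0$ there is $C>0$, such that every solution of \eqref{damped} with $\|u_0\|\le R_0$ satisfies
\[
\|u(t)\|\le Ce^{-\gamma t}\|u_0\|,\qquad t\ge0.
\]
\end{theorem}

Together they give global controllability in large time.

\begin{theorem}\label{global}
Let $\omega\subset\T$ be open and nonempty, and let $R_0>0$. There are $T,C>0$ with the following property. If $\|u_0\|,\|u_1\|\le R_0$, there is $g\in C([0,T];L^2(\T))$, compactly supported in $\omega_T$ and with $\sup_t\|g(t)\|\le C(\|u_0\|+\|u_1\|)$, for which the solution of \eqref{control} satisfies $u(T)=u_1$. If also $u_0,u_1\in H^s(\T)$ for some $s\geq0$, then $g\in C([0,T];H^s(\T))$.
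\end{theorem}

We regard \eqref{damped} as a linear equation with potential $V=\lambda|u|^2-ia^2$. The Cauchy theory bounds $V$ in $L^2(Q_T)$, and this is enough for the following \emph{quantitative unique continuation property}.

\begin{proposition}\label{ucp}
Let $\omega\subset\T$ be open and nonempty, and let $T,M,\varepsilon>0$. There is $K>0$ such that, whenever $u,V\in L^2(Q_T)$ are complex valued, $\|V\|_{L^2(Q_T)}\le M$, and $i\partial_tu-Pu=Vu$ in the sense of distributions, one has
\begin{equation}\label{ucp-ineq}
\|u\|_{L^2(\T\times(T/4,3T/4))}\le\varepsilon\|u\|_{L^2(Q_T)}+K\|u\|_{L^2(\omega_T)}.
\end{equation}
\end{proposition}

Since no smoothness is assumed, there is no regularity to propagate. Since $K$ depends on $V$ only through $M$, there is no limit to take. Thus Proposition \ref{ucp} replaces Sections 5 and 6 of \cite{CC}, the Carleman estimate quoted there, and the contradiction argument of \cite[Section 7]{CC}.

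Its proof rests on one observation: $|\im p(z)|\ge|z|^3/4$ on the lattice $\Z+\frac12+iN$, for suitable arbitrarily large $N$. Along this lattice the equation gains three derivatives. That is just what is lost by cutting off $u$ inside $\omega$, and it also makes the potential a small perturbation.

The paper is arranged as follows. Sections \ref{sec-lin} and \ref{sec-wp} contain the Cauchy theory, which uses standard ideas and is included to keep the proof self-contained. Section \ref{sec-ucp}, which is independent of them, proves Proposition \ref{ucp}. Section \ref{sec-stab} completes the proof of Theorem \ref{main}. Theorems \ref{local} and \ref{global} are deduced in Section \ref{sec-control}.

\section{Linear estimates}\label{sec-lin}

The first lemma is a short time form of Zygmund's $L^4$ argument \cite{Zygmund}; see also \cite{Bourgain93}.

\begin{lemma}\label{strichartz}
For $0<T\le1$ and $f\in L^2(\T)$ we have $\|W(t)f\|_{L^4(Q_T)}\le CT^{1/8}\|f\|$.
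\end{lemma}

\begin{proof}
We may assume that $f=\sum c_ke^{ikx}$ is a finite sum with $\sum|c_k|^2=1$. Then
\[
|W(t)f|^2=\sum_{m\in\Z}S_m(t)e^{imx},\qquad S_m(t)=\sum_{k\in\Z}c_{k+m}\overline{c_k}\,e^{-it(p(k+m)-p(k))},
\]
and we must show that $\sum_m\int_0^T|S_m|^2dt\le CT^{1/2}$. As $|S_m|\le1$, the terms with $|m|\le T^{-1/2}$ contribute at most $3T^{1/2}$.

Let $|m|>T^{-1/2}$. Since $p''\ge2$ on $\R$, the frequencies in $S_m$ are separated by at least $2|m|>2T^{-1/2}$. The function $\psi(t)=2(\sin t/t)^2$ is at least $1$ on $[0,1]$, has integral $2\pi$, and has Fourier transform supported in $[-2,2]$. Hence
\[
\int_0^T|S_m|^2dt\le\int_\R\psi(T^{-1/2}t)|S_m|^2dt=2\pi T^{1/2}\sum_k|c_{k+m}|^2|c_k|^2 .
\]
Summing over $m$ finishes the proof.
\end{proof}

The second lemma follows by the dyadic decomposition of Christ and Kiselev \cite{CK}.

\begin{lemma}\label{duhamel}
Let $0<T\le1$ and $\mathcal{I}F(t)=\int_0^tW(t-s)F(s)\,ds$. Then
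\[
\|\mathcal{I}F\|_{Y_T}\le C\|F\|_{L^1(0,T;L^2(\T))},\qquad \|\mathcal{I}F\|_{Y_T}\le CT^{1/8}\|F\|_{L^{4/3}(Q_T)}.
\]
\end{lemma}

\begin{proof}
By density we may take $F$ smooth. The first bound follows from Lemma \ref{strichartz} and Minkowski's inequality. By duality and time translation, Lemma \ref{strichartz} also gives
\begin{equation}\label{dual}
\Big\|\int_IW(-s)F(s)\,ds\Big\|\le C|I|^{1/8}\|F\|_{L^{4/3}(\T\times I)}
\end{equation}
for intervals of length $|I|\le1$. This proves the second bound for the norm of $C([0,T];L^2(\T))$.

For the $L^4$ norm, let $\mathcal D_j$ be the partition of $(0,T)$ into $2^j$ equal intervals, and let $I^-$, $I^+$ be the left and right halves of $I$. Up to a null set, the squares $I^-\times I^+$ partition $\{(s,t):0<s<t<T\}$. Therefore
\[
\mathcal IF(t)=\sum_{j\ge0}\sum_{I\in\mathcal D_j}\mathbf 1_{I^+}(t)\,W(t)\int_{I^-}W(-s)F(s)\,ds
\]
for almost every $t$. By Lemma \ref{strichartz} and \eqref{dual}, the term of index $j$ has $L^4(Q_T)$ norm at most
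\[
C(2^{-j}T)^{1/4}\Big(\sum_{I\in\mathcal D_j}\|F\|_{L^{4/3}(\T\times I^-)}^4\Big)^{1/4}\le C(2^{-j}T)^{1/4}\|F\|_{L^{4/3}(Q_T)} .
\]
It remains to sum the geometric series.
\end{proof}

\section{Well-posedness for 4NLS}\label{sec-wp}

We treat \eqref{control} and \eqref{damped} together, by the usual contraction argument in Strichartz norms (compare \cite{Tsutsumi}). The source $g$ and the smoothness of the flow are needed only in Section \ref{sec-control}. Smoothness always refers to maps between real Banach spaces.

\begin{theorem}\label{wp}
Let $T>0$, $u_0\in L^2(\T)$, $d\in L^\infty(Q_T;\R)$ and $g\in L^1(0,T;L^2(\T))$. The problem
\begin{equation}\label{general}
i\partial_tu-Pu=F(u):=\lambda|u|^2u-idu+g,\qquad u(0)=u_0,
\end{equation}
has a unique solution $u\in Y_T$, and
\begin{equation}\label{mass}
\|u(t)\|^2=\|u_0\|^2+2\int_0^t\!\!\int_\T\big(\im(g\overline u)-d|u|^2\big)\,dx\,ds .
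\end{equation}
The map $(u_0,d,g)\mapsto u\in Y_T$ is smooth, and is bounded on bounded sets.
\end{theorem}

\begin{proof}
Let $\delta\le\min(1,T)$. Taking Fourier coefficients in $x$, we see that $u\in Y_\delta$ solves \eqref{general} if and only if $u=\Lambda(u):=W(t)u_0-i\mathcal IF(u)$. Lemmas \ref{strichartz} and \ref{duhamel} and H\"older's inequality give
\begin{align*}
\|\Lambda(0)\|_{Y_\delta}&\le C\big(\|u_0\|+\|g\|_{L^1L^2}\big),\\
\|\Lambda(u)-\Lambda(v)\|_{Y_\delta}&\le C\delta^{1/8}\big(\|d\|_{L^\infty}+\|u\|_{Y_\delta}^2+\|v\|_{Y_\delta}^2\big)\|u-v\|_{Y_\delta}.
\end{align*}
So $\Lambda$ is a contraction on a ball of $Y_\delta$, where $\delta$ and the radius depend only on a bound for the norms of $u_0,d,g$. The second inequality, applied on successive short intervals, also gives uniqueness in $Y_T$. Since $\Lambda$ is a continuous real polynomial in $(u,u_0,d,g)$, its fixed point is a smooth function of the data, by the implicit function theorem.

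Let $\sigma_n$ denote the Fej\'er means in $x$. From the equation,
\[
\|\sigma_nu(t)\|^2=\|\sigma_nu_0\|^2+2\im\int_0^t\!\!\int_\T\sigma_nF(u)\,\overline{\sigma_nu}\,dx\,ds .
\]
As $\sigma_nu\to u$ in $Y_\delta$ and $\sigma_nF(u)\to F(u)$ in $L^{4/3}+L^1L^2$, we obtain \eqref{mass}. By Gronwall's lemma, $\|u(t)\|\le e^{T\|d\|_{L^\infty}}(\|u_0\|+\|g\|_{L^1L^2})$ as long as the solution exists. The local construction therefore reaches time $T$ in a number of steps which is bounded on bounded sets of data. This proves the theorem.
\end{proof}

\begin{remark}\label{same}
The solutions in \cite{CC} are taken in the Bourgain space $X^T_{b,0}$, defined by the condition $v:=W(-t)u\in H^b(0,T;L^2(\T))$. They coincide with ours. Indeed, if $u\in X^T_{b,0}$ with $b>1/2$, then $u=\int_\R e^{it\xi}W(t)f_\xi\,d\xi$ with $\int_\R\|f_\xi\|\,d\xi<\infty$, so $u\in Y_T$ by Lemma \ref{strichartz}. Conversely, if $u\in Y_T$ solves \eqref{general} with $g\in L^2(Q_T)$, then \eqref{dual} gives
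\[
\int_0^{T-h}\|v(t+h)-v(t)\|^2dt\le Ch^{5/4}\|F(u)\|^2_{L^{4/3}(Q_T)},\qquad 0<h<\min(1,T).
\]
Hence $u\in X^T_{b,0}$ for all $b<5/8$. We neither use this fact nor claim it for larger $b$.
\end{remark}

\section{Unique continuation property}\label{sec-ucp}

\subsection{Auxiliary lemmas}
We first choose the complex frequencies.

\begin{lemma}\label{symbol}
Let $n\ge1$ be an integer and $N=\sqrt{n^2+1/2}$. If $k\in\Z+\frac12$ and $z_k=k+iN$, then
\[
|\im p(z_k)|\ge\tfrac14|z_k|^3 .
\]
\end{lemma}

\begin{proof}
We have $\im p(z_k)=4kN(k^2-N^2)+2kN=4kN(k^2-n^2)$. Put $m=|k|+n$. Then $m\ge|z_k|$ and
\[
|\im p(z_k)|\ge4m\cdot n\,|k|\,\big||k|-n\big| .
\]
The largest of the three numbers $n$, $|k|$, $\big||k|-n\big|$ is at least $m/2$ and equals the sum of the other two. So the second largest is at least $m/4$. The smallest is at least $1/2$. Their product is thus at least $m^2/16$.
\end{proof}

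\begin{lemma}\label{ode}
Let $y$ be absolutely continuous on $[0,T]$, with $y(0)=y(T)=0$ and $iy'=\zeta y+f_1+f_2$, where $\zeta\in\mathbb C$ and $\mu:=|\im\zeta|>0$. Then
\[
\|y\|_{L^2(0,T)}\le\mu^{-1/2}\|f_1\|_{L^1(0,T)}+\mu^{-1}\|f_2\|_{L^2(0,T)} .
\]
\end{lemma}

\begin{proof}
Solve the equation forward from $0$ if $\im\zeta<0$, and backward from $T$ if $\im\zeta>0$. In both cases $|y|\le E*(|f_1|+|f_2|)$, where $f_1,f_2$ are extended by zero and $E(t)$ equals $e^{-\mu|t|}$ on one half-line and $0$ on the other. Since $\|E\|_{L^2}\le\mu^{-1/2}$ and $\|E\|_{L^1}=\mu^{-1}$, Young's inequality gives the result.
\end{proof}

\subsection{Proof of Proposition \ref{ucp}}
After a translation we may assume that $0\in\omega$. Identify $\T\setminus\{0\}$ with $(0,2\pi)$, and fix $\chi\in C_0^\infty(0,2\pi)$ with $0\le\chi\le1$ and $\chi=1$ near $\T\setminus\omega$. In this proof $C$ depends only on $\chi$. For every $z\in\mathbb C$ the function $\chi e^{-izx}$ is smooth on $\T$, and Leibniz's rule gives
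\begin{equation}\label{leibniz}
P(\chi e^{-izx})=\Big(p(z)\chi+\sum_{j=0}^3z^j\chi_j\Big)e^{-izx}.
\end{equation}
Here the $\chi_j$ are fixed linear combinations of $\chi',\dots,\chi^{(4)}$, so they are supported in $\omega$.

The functions $(2\pi)^{-1/2}e^{ikx}$, $k\in\Z+\frac12$, form an orthonormal basis of $L^2(0,2\pi)$. We write $\widehat f(k)$ for the coefficients of $f$ in this basis, and note that $|\widehat f(k)|\le\|f\|_{L^1(0,2\pi)}$. With $N$ and $z_k$ as in Lemma \ref{symbol}, set
\[
\theta(t)=e^{N^2\min(t,T-t)}-1,\qquad v=e^{Nx}\chi u,\qquad w=\theta v,\qquad r_j=\theta e^{Nx}\chi_ju .
\]
Observe that $\theta(0)=\theta(T)=0$ and $|\theta'|=N^2(\theta+1)$ almost everywhere.

Test the equation against $\chi e^{-iz_kx}=\chi e^{Nx}e^{-ikx}$. Since $u$ and $Vu$ belong to $L^1(Q_T)$, the function $\widehat v(k)$ is absolutely continuous on $[0,T]$. Using \eqref{leibniz} and multiplying by $\theta$, we get
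\[
i\partial_t\widehat w(k)=p(z_k)\widehat w(k)+\widehat{Vw}(k)+i\theta'\widehat v(k)+\sum_{j=0}^3z_k^j\,\widehat{r_j}(k).
\]
Apply Lemma \ref{ode} with $f_1=\widehat{Vw}(k)$. By Lemma \ref{symbol}, and because $|z_k|\ge N\ge1$,
\[
\|\widehat w(k)\|_{L^2(0,T)}\le\frac{2}{|z_k|^{3/2}}\|Vw\|_{L^1(Q_T)}+\frac4{N^3}\|\theta'\widehat v(k)\|_{L^2(0,T)}+4\sum_{j=0}^3\|\widehat{r_j}(k)\|_{L^2(0,T)} .
\]
Now take the $\ell^2$ norm in $k$. We have
\[
\sum_k|z_k|^{-3}\le CN^{-2},\qquad\|Vw\|_{L^1(Q_T)}\le M\|w\|_{L^2(Q_T)},\qquad|\theta'v|=N^2(|w|+|v|).
\]
Parseval's identity therefore yields
\[
\|w\|_{L^2(Q_T)}\le\frac{C(M+1)}N\|w\|_{L^2(Q_T)}+Ce^{2\pi N}\big(\|u\|_{L^2(Q_T)}+\|\theta u\|_{L^2(\omega_T)}\big).
\]
For $N\ge2C(M+1)$, the first term on the right is absorbed by the left side. Since $|\theta u|\le|w|$ outside $\omega_T$, it follows that
\[
\|(\theta+1)u\|_{L^2(Q_T)}\le Ce^{2\pi N}\big(\|u\|_{L^2(Q_T)}+\|\theta u\|_{L^2(\omega_T)}\big).
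\]
Finally, $\theta+1\ge e^{N^2T/4}$ on $(T/4,3T/4)$ and $\theta\le e^{N^2T/2}$ on $(0,T)$. Hence
\[
\|u\|_{L^2(\T\times(T/4,3T/4))}\le Ce^{2\pi N-N^2T/4}\|u\|_{L^2(Q_T)}+Ce^{2\pi N+N^2T/4}\|u\|_{L^2(\omega_T)} .
\]
For $n$ large enough, depending only on $\omega,T,M,\varepsilon$, this is \eqref{ucp-ineq}. \qed

\begin{remark}
If $u=0$ on $\omega_T$, then letting $\varepsilon\to0$ on each subinterval of $(0,T)$ gives $u=0$ on $Q_T$. So Proposition \ref{ucp} contains \cite[Proposition 1.4]{CC}, where $u$ and $V$ are smooth.
\end{remark}

\section{Stabilization: Global result}\label{sec-stab}

Let $a$ be as in Theorem \ref{main}. By Theorem \ref{wp}, the solution of \eqref{damped} is global and
\begin{equation}\label{decay}
\|u(t)\|^2=\|u_0\|^2-2\int_0^t\|au(s)\|^2ds .
\end{equation}
In particular $\|u(t)\|$ is nonincreasing.

\subsection{Proof of Theorem \ref{main}}
As in \cite{CC,Laurent}, the theorem reduces to an \emph{observability inequality}:

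\medskip
\noindent\emph{For all $T,R_0>0$ there is $A>0$ such that every solution of \eqref{damped} with $\|u_0\|\le R_0$ satisfies}
\begin{equation}\label{obs}
\|u_0\|^2\le A\int_0^T\|au(t)\|^2dt .
\end{equation}

Take $T=1$ and put $\gamma(R_0)=1/A$. Then \eqref{decay} and \eqref{obs} give $\|u(1)\|\le e^{-\gamma(R_0)}\|u_0\|$. The solution stays in the ball of radius $R_0$, so we may iterate, and
\[
\|u(t)\|\le e^{\gamma(R_0)(1-t)}\|u_0\|,\qquad t\ge0 .
\]
In particular $\|u(t_0)\|\le1$ at a time $t_0=t_0(R_0)$. Restarting at $t_0$ with the rate $\gamma=\gamma(1)$, we obtain $\|u(t)\|\le e^{\gamma(1+t_0)}e^{-\gamma t}\|u_0\|$ for all $t\ge0$. \qed

\subsection{Proof of the observability inequality}
We have $i\partial_tu-Pu=Vu$ with $V=\lambda|u|^2-ia^2$. By Theorem \ref{wp},
\[
\|V\|_{L^2(Q_T)}\le|\lambda|\,\|u\|_{L^4(Q_T)}^2+\|a^2\|_{L^2(Q_T)}\le M,
\]
where $M$ depends only on $\lambda,a,T,R_0$. Let $D=\int_0^T\|au\|^2dt$, so that $\|u\|_{L^2(\omega_T)}^2\le D/\eta$. Square \eqref{ucp-ineq} with $\varepsilon=1/4$, and use $\|u(T)\|\le\|u(t)\|\le\|u_0\|$ and \eqref{decay}:
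\[
\frac T2\big(\|u_0\|^2-2D\big)=\frac T2\|u(T)\|^2\le\frac T8\|u_0\|^2+\frac{2K^2}\eta D .
\]
This is \eqref{obs}, with $A=\frac83\big(1+\frac{2K^2}{\eta T}\big)$. \qed

\section{Local and global controllability}\label{sec-control}

We follow the usual route \cite{DGL,Laurent,CC}, which combines damping, the Hilbert Uniqueness Method \cite{Lions} near zero, and time reversal. For the $H^s$ regularity of the control we use translation invariance in place of higher order estimates. This is a form of the parameter trick from parabolic regularity theory \cite{Angenent}. Write $\tau_hf=f(\cdot+h)$ for translation in $x$, and $Z=C([0,T];L^2(\T))$.

\begin{lemma}\label{translation}
Let $f\in H^s(\T)$ with $s\ge0$, and let $a\in C^\infty(\T;\R)$. Let $G$ be a smooth map from a neighborhood of $(f,a)$ in $L^2(\T)\times L^\infty(\T;\R)$ to $Z$. If $G(\tau_hf,\tau_ha)=\tau_hG(f,a)$ for small $h$, then $G(f,a)\in C([0,T];H^s(\T))$.
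\end{lemma}

\begin{proof}
Write $s=m+\sigma$ with $m$ an integer and $0\le\sigma<1$. The curve $c(h)=(\tau_hf,\tau_ha)$ is $C^m$ in $L^2\times L^\infty$. With $v=G(f,a)$, the curve $\tau_hv=G(c(h))$ is then $C^m$ in $Z$ near $h=0$. So $v\in C([0,T];H^m(\T))$, which settles the case $\sigma=0$.

Let $\sigma>0$. By the chain rule, $(G\circ c)^{(m)}$ is a smooth, hence locally Lipschitz, function of $(c,c',\dots,c^{(m)})$. Thus, for some $r>0$,
\begin{equation}\label{increments}
\|(\tau_h-1)\partial_x^mv\|_Z\le C\big(|h|+\|(\tau_h-1)\partial_x^mf\|\big),\qquad|h|\le r .
\end{equation}
By Parseval's identity, $\|\phi\|_{H^s}^2$ is comparable to
\[
\|\phi\|_{H^m}^2+\int_{-r}^r\|(\tau_h-1)\partial_x^m\phi\|^2\frac{dh}{|h|^{1+2\sigma}} .
\]
Since $f\in H^s(\T)$, the right side of \eqref{increments} is square integrable for the measure $|h|^{-1-2\sigma}dh$. Hence $v(t)\in H^s(\T)$ for each $t$. Dominated convergence, with $\phi=v(t)-v(t')$, gives continuity in $t$.
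\end{proof}

From now on, fix a real function $a\in C_0^\infty(\omega)$ which equals $1$ on a nonempty open set $\omega'$.

\subsection{Proof of Theorem \ref{local}}
Let $\varphi\in C_0^\infty(0,T)$ be real, with $\varphi=1$ on $J=(T/3,2T/3)$. Apply Proposition \ref{ucp} to $W(t)f$ on the time interval $J$, with the open set $\omega'$, $V=0$ and $\varepsilon=1/4$. Since $W(t)$ is unitary, we get $\|f\|\le C\|W(t)f\|_{L^2(\omega'\times J)}$. So the self-adjoint operator
\[
\Gamma f=\int_0^T\varphi(t)^2\,W(-t)a^2W(t)f\,dt
\]
is coercive on $L^2(\T)$, and hence invertible.

For $u_0,f\in L^2(\T)$ and $\alpha\in L^\infty(\T;\R)$, let $H(u_0,\alpha,f)=u(T)$, where $u$ solves \eqref{control} with $g=\varphi^2\alpha^2W(t)f$. By Theorem \ref{wp}, $H$ is smooth. Moreover $H(0,a,0)=0$ and $\partial_fH(0,a,0)=-iW(T)\Gamma$. By the implicit function theorem, there are $\varepsilon_0,\rho>0$ such that, for $\|u_0\|<\varepsilon_0$ and $\|\alpha-a\|_{L^\infty}<\varepsilon_0$, the equation $H(u_0,\alpha,f)=0$ has exactly one solution $f=\Phi(u_0,\alpha)$ with $\|f\|<\rho$. The map $\Phi$ is smooth and $\Phi(0,a)=0$. Decreasing $\varepsilon_0$, we have $\|\Phi(u_0,a)\|\le C\|u_0\|$.

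The required control is $g=G(u_0,a)$, where $G(u_0,\alpha)=\varphi^2\alpha^2W(t)\Phi(u_0,\alpha)$. To check its regularity, note that $H$ commutes with simultaneous translation of its arguments. By uniqueness, $\Phi(\tau_hu_0,\tau_ha)=\tau_h\Phi(u_0,a)$ for small $h$. So Lemma \ref{translation} applies to $G$ whenever $u_0\in H^s(\T)$. \qed

\subsection{Proof of Theorem \ref{global}}
Let $\varepsilon_0$ be given by Theorem \ref{local} for time $1$. For $S>0$, choose $\varphi\in C_0^\infty(0,S+2)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[1,S+1]$. Let $u$ solve \eqref{general} on $[0,S+2]$ with $d=\varphi^2a^2$ and no source. Its norm is nonincreasing, so Theorem \ref{main}, applied on $[1,S+1]$, gives
\[
\|u(S+2)\|\le Ce^{-\gamma S}R_0<\varepsilon_0
\]
for $S=S(R_0)$ large. This $u$ solves \eqref{control} with $g=-i\varphi^2a^2u$. If $u_0\in H^s(\T)$, then $u$ and $g$ are continuous with values in $H^s(\T)$, by Lemma \ref{translation} applied to the map $(u_0,a)\mapsto u$. Using Theorem \ref{local} on $[S+2,S+3]$, we steer $u_0$ to $0$ in time $T_1=S+3$, with a control satisfying $\sup_t\|g(t)\|\le C\|u_0\|$.

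In the same way, let $\tilde u$ be a trajectory from $\overline{u_1}$ to $0$ in time $T_1$, with control $\tilde g$. Put $T=2T_1$ and define
\[
u(t)=\overline{\tilde u(T-t)},\qquad g(t)=\overline{\tilde g(T-t)},\qquad T_1\le t\le T .
\]
This pair solves the equation in \eqref{control}, with $u(T_1)=0$ and $u(T)=u_1$. Each piece of the control vanishes near the ends of its time interval. Hence $g$ has the required support, bound and regularity on $[0,T]$. \qed

\begin{thebibliography}{99}

\bibitem{Angenent} Angenent, S. B. (1990). Nonlinear analytic semiflows. \textit{Proc. Roy. Soc. Edinburgh Sect. A} 115:91--107.

\bibitem{Bourgain93} Bourgain, J. (1993). Fourier transform restriction phenomena for certain lattice subsets and applications to nonlinear evolution equations. I. Schr\"odinger equations. \textit{Geom. Funct. Anal.} 3:107--156.

\bibitem{Bourgain97} Bourgain, J. (1997). On the compactness of the support of solutions of dispersive equations. \textit{Internat. Math. Res. Notices} 1997(9):437--447.

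\bibitem{CC} Capistrano-Filho, R. A., Cavalcante, M. (2018). Stabilization and control for the biharmonic Schr\"odinger equation. arXiv:1807.05264.

\bibitem{CK} Christ, M., Kiselev, A. (2001). Maximal functions associated to filtrations. \textit{J. Funct. Anal.} 179:409--425.

\bibitem{DGL} Dehman, B., G\'erard, P., Lebeau, G. (2006). Stabilization and control for the nonlinear Schr\"odinger equation on a compact surface. \textit{Math. Z.} 254:729--749.

\bibitem{Hahner} H\"ahner, P. (1996). A periodic Faddeev-type solution operator. \textit{J. Differential Equations} 128:300--308.

\bibitem{HHZ} Huang, T., Huang, S., Zheng, Q. (2019). Unique continuation properties for one dimensional higher order Schr\"odinger equations. arXiv:1911.12010.

\bibitem{Karpman} Karpman, V. I. (1996). Stabilization of soliton instabilities by higher-order dispersion: fourth order nonlinear Schr\"odinger-type equations. \textit{Phys. Rev. E} 53:1336--1339.

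\bibitem{KarSha} Karpman, V. I., Shagalov, A. G. (2000). Stability of solitons described by nonlinear Schr\"odinger-type equations with higher-order dispersion. \textit{Physica D} 144:194--210.

\bibitem{KPV} Kenig, C. E., Ponce, G., Vega, L. (2003). On unique continuation for nonlinear Schr\"odinger equations. \textit{Comm. Pure Appl. Math.} 56:1247--1262.

\bibitem{KS} Kenig, C. E., Sogge, C. D. (1988). A note on unique continuation for Schr\"odinger's operator. \textit{Proc. Amer. Math. Soc.} 103:543--546.

\bibitem{Laurent} Laurent, C. (2010). Global controllability and stabilization for the nonlinear Schr\"odinger equation on an interval. \textit{ESAIM Control Optim. Calc. Var.} 16:356--379.

\bibitem{LM} Le Balc'h, K., Martin, J. (2023). Global stabilization of the cubic defocusing nonlinear Schr\"odinger equation on the torus. arXiv:2310.10805.

\bibitem{Lions} Lions, J.-L. (1988). Exact controllability, stabilization and perturbations for distributed systems. \textit{SIAM Rev.} 30:1--68.

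\bibitem{NX} Niu, J., Xiang, S. (2026). Small-time global controllability of NLS on torus with localized internal control. arXiv:2612.33071.

\bibitem{Tsutsumi} Tsutsumi, Y. (1987). $L^2$-solutions for nonlinear Schr\"odinger equations and nonlinear groups. \textit{Funkcial. Ekvac.} 30:115--125.

\bibitem{Zheng} Zheng, C. (2015). Inverse problems for the fourth order Schr\"odinger equation on a finite domain. \textit{Math. Control Relat. Fields} 5:177--189.

\bibitem{Zygmund} Zygmund, A. (1974). On Fourier coefficients and transforms of functions of two variables. \textit{Studia Math.} 50:189--201.

\end{thebibliography}
\end{document}
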